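# Optimal L¹-bounds for sums of independent centred random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent centred real random variables $X_1,\dots,X_n$ and independent fair signs $\varepsilon_i$, we prove
$$\mathbb E\Big|\sum_{i=1}^n X_i\Big|\ \ge\ \frac89\ \mathbb E\Big|\sum_{i=1}^n\varepsilon_i\,\mathbb E|X_i|\Big|,$$
and the constant $8/9$ is optimal. We also find, for each $n$, the optimal lower bound for $\mathbb E|\sum X_i|$ in terms of $\sum\mathbb E|X_i|$. The optimal lower bound in terms of the individual numbers $\mathbb E|X_i|$ is computed for three summands, and whenever these numbers come in equal pairs. Evaluating it in general is #P-hard.

*AMS classification:* Primary 60E15; secondary 60G50.
*Keywords:* Extremal problem, Hornich inequality, moment inequalities, symmetrization.

## 1. Introduction and main results

This article studies how small the mean absolute value of a sum of independent centred random variables can be, when the mean absolute values of the terms are prescribed. Mattner & Rösler (2008) solved the corresponding problem for martingales and submartingales, and left the independent case open. Our main result, Theorem 1.1, determines the answer up to an optimal factor.

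Put $S_n:=\sum_{i=1}^nX_i$, and let IC denote the assumption that $X_1,\dots,X_n$ are independent and centred. Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent and uniform on $\{-1,1\}$. For $a\in[0,\infty[^n$ let
$$f(a):=\inf\{\mathbb E|S_n|:\ \mathrm{IC},\ \mathbb E|X_i|=a_i\text{ for each }i\},\qquad R(a):=\mathbb E\Big|\sum_{i=1}^na_i\varepsilon_i\Big|.$$
Thus $f$ is the function $f_{1,\mathrm{IC}}$ of Mattner & Rösler. By Jensen's inequality, $R(a)$ is the same infimum restricted to symmetric summands.

**Theorem 1.1 (The general case).** *For $n\in\mathbb N$ and $a\in[0,\infty[^n$, we have*
$$\tfrac89R(a)\le f(a)\le R(a),\tag{1}$$
*with equality on the left for $a=(1,1,1)$.*

Let $b(n,p;k):=\binom nkp^k(1-p)^{n-k}$ and $c_n:=n\,b\big(n,\lfloor n/2\rfloor/n;\lfloor n/2\rfloor\big)$.

**Theorem 1.2 (The linear bound).** *For $n\in\mathbb N$ and $a\in[0,\infty[^n$, we have*
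$$f(a)\ge\frac{c_n}{n}\sum_{i=1}^na_i,\tag{2}$$
*with equality if $a_1=\dots=a_n$.*

**Theorem 1.3 (The case of three summands).** *If $a_1,a_2,a_3$ satisfy the three strict triangle inequalities, then*
$$f(a_1,a_2,a_3)=\frac{4a_1a_2a_3}{2(a_1a_2+a_1a_3+a_2a_3)-a_1^2-a_2^2-a_3^2}.$$
*Otherwise $f(a_1,a_2,a_3)=\max_ia_i$.*

**Theorem 1.4 (The paired case).** *For $b\in[0,\infty[^m$, we have $f(b,b)=R(b,b)$. For arbitrary $a_1\ge\dots\ge a_n\ge0$, we have*
$$f(a)\ge\tfrac12R(a)+\tfrac12R(a_2,\dots,a_n).\tag{3}$$

**Corollary 1.1.** *Evaluating $f$ at integer vectors given in binary is #P-hard.*

The theorems are proved in Section 3, using the lemmas of Section 2. We first add some remarks and compare with earlier work.

The classical way to remove a symmetry assumption is symmetrization, as in Marcinkiewicz & Zygmund (1937). It gives (1) with $1/2$ in place of $8/9$, and we know of no better constant in the literature. By Theorem 1.1, every lower bound for $R$ carries over to arbitrary centred summands with a loss of at most one ninth. Fubini's theorem extends this to coefficients $v_i$ in any $L^1$ space:
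$$\mathbb E\Big\|\sum X_iv_i\Big\|\ge\tfrac89\,\mathbb E\Big\|\sum\varepsilon_i(\mathbb E|X_i|)v_i\Big\|\qquad\text{under IC}.$$

Bounds of the type (2) go back to Hornich (1941). Birnbaum & Zuckerman (1944) treated symmetric summands, and Tukey (1946) summands centred at medians. Cox & Kemperman (1983) proved (2) for $n=2$, and Mattner (2003) proved it for identically distributed summands. Mattner (2008) reports that the paper of Mattner & Rösler arose from an unsuccessful search for an analogue of this last result under IC. Theorem 1.2 is such an analogue, with the constant unchanged.

The martingale bound of Mattner & Rösler is a maximum of at most $2n$ linear functions. Theorem 1.3 shows that $f$ is not piecewise linear. We do not obtain a general formula for $n\ge4$, and Corollary 1.1 makes an efficiently computable one unlikely. The hardness of evaluating $R$ itself is due to Gopalan, Nisan & Roughgarden (2015).

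## 2. Auxiliary facts on test variables and random signs

The functions $f$ and $R$ are permutation invariant, homogeneous, and unchanged by appending zeros. Rescaling summands shows that they are Lipschitz continuous. So we may assume all $a_i>0$ when convenient. Also, $R$ is increasing in each coordinate, and $f(a)\ge\max_i a_i$ by Jensen's inequality. We write $\|\cdot\|$ for the Euclidean norm and put $D(b):=R(b,b)$.

Most lower bounds below come from the following observation. If $S$ is centred, then
$$\mathbb E|S|\ge2\,\mathbb ES\xi\qquad\text{for every }[0,1]\text{-valued random variable }\xi.\tag{4}$$
We call $\xi$ a *test*. Our tests are built from two ingredients.

For a centred $X\neq0$, let $B$ be the indicator of $\{X>0\}$, and put $p:=\mathbb EB$, $q:=1-p$. Then
$$2\,\mathbb EXh(B)=(h(1)-h(0))\,\mathbb E|X|$$
for every function $h$. This is the only property of $B$ that we use. It is shared by the pair $(-X,1-B)$, so we may always change all signs.

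For a centred $U$ with an independent copy $U'$, let $g(U):=\mathbb E|U-U'|$. We realize $U$ as an increasing function of a variable $u$ uniform on $[0,1]$. Then
$$g(U)=2\,\mathbb EU(2u-1)=4\,\mathbb EUu.$$

**Lemma 2.1.** *Under IC with $\mathbb E|X_i|=a_i$, we have $g(S_n)\ge D(a)$.*

*Proof.* Let $(X_i',B_i')$ be independent copies. Put $\eta_i:=B_i-B_i'$ if $B_i\ne B_i'$. On $\{B_i=B_i'\}$, choose $\eta_i\in\{-1,0,1\}$ by independent randomization so that $\mathbb P(\eta_i=\pm1)=\frac14$. This is possible since $p_iq_i\le\frac14$.

Now $X_i-X_i'$ integrates to $\pm a_i/2$ over $\{B_i-B_i'=\pm1\}$, and to $0$ over $\{B_i=B_i'\}$. Hence $\mathbb E(X_i-X_i'\mid\eta_i)=2a_i\eta_i$, which has the law of $a_i(\varepsilon_1+\varepsilon_2)$. Apply Jensen's inequality. ∎

Part (a) of the next lemma is the well-known energy inequality, see Székely & Rizzo (2013).

**Lemma 2.2.** *Let $X,U,V$ be independent and centred, with $x:=\mathbb E|X|>0$ and $G:=\frac12(g(U)+g(V))$. Then:*

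(a) $\mathbb E|U+V|\ge G$.

(b) $\mathbb E|X+U+V|\ge\frac12x+\frac14g(U)+\frac12g(V)$.

(c) $\mathbb E|X+U+V|\ge\theta x+(1-\theta^2)G$ *for* $\theta\in[\frac12,1]$.

(d) *If $X=x\varepsilon_1$, then* $\mathbb E|X+U+V|\ge\frac34x+\frac12G$.

*Proof.* Let $u,v$ be the uniform variables belonging to $U,V$. The test $1_{\{u+v>1\}}$ gives (a).

We may assume $p\le\frac12$. The variable $r:=(1-B)qu+B(q+pu)$ is uniform on $[0,1]$. The test $\xi:=1_{\{r+v>1\}}$ has $\mathbb E(\xi\mid v)=v$ and $\mathbb E(\xi\mid B,u)=r$. Hence
$$\mathbb E|X+U+V|\ge\tfrac12x+\tfrac12(p^2+q^2)g(U)+\tfrac12g(V),$$
which gives (b). Interchanging $U,V$ and averaging gives the lower bound $\frac12x+(1-pq)G$.

Next take
$$\xi:=B\,1_{\{u+v>p\}}+(1-B)\tfrac pq\,1_{\{u+v>1+p\}}.$$
Here $\mathbb E(\xi\mid u)=p(q+u)$, and likewise for $v$. Also $\mathbb E(\xi\mid B=1)-\mathbb E(\xi\mid B=0)=1-\frac p2$. This gives the lower bound $\frac{1+q}2x+pG$, and hence (d).

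We now have the lower bound $\theta x+sG$ at the three points
$$(\theta,s)=(\tfrac12,1-pq),\quad(\tfrac{1+q}2,p),\quad(1,0),$$
and so on the two segments joining them consecutively. These segments lie on the tangents to the parabola $s=1-\theta^2$ at $\theta=q$ and at $\theta=1$. This proves (c). ∎

**Lemma 2.3.** *Assume IC with $\mathbb E|X_i|=a_i>0$. Put $A:=\sum a_i$, $N:=\sum B_i$, and*
$$Q_k:=\frac1A\sum_{i=1}^na_i\,\mathbb P(N-B_i=k)\qquad\text{for }k\in\{0,\dots,n-1\}.$$
*Then $\mathbb E|S_n|\ge AQ_k$ for each $k$. The $Q_k$ are positive with sum $1$, and $Q_k/\binom{n-1}k$ is log-concave in $k$.*

*Proof.* The inequality is (4) with $\xi=1_{\{N>k\}}$. We have
$$A\sum_kQ_kz^k=\prod_j(q_j+p_jz)\ \sum_i\frac{a_i}{q_i+p_iz}.$$
For nonreal $z$, the last sum has nonzero imaginary part. So the polynomial on the left has only real zeros. Newton's inequalities (Hardy, Littlewood & Pólya 1952, Theorem 51) give the log-concavity. ∎

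**Lemma 2.4.** *If $X_1,X_2,X_3,Z$ are independent and centred with $\mathbb E|X_i|=a_i>0$, then*
$$\mathbb E|S_3+Z|\ge\tfrac49(a_1+a_2+a_3)+\tfrac1{18}g(Z).$$

*Proof.* We use the notation of Lemma 2.3. Let $P:=\mathbb P(N=1)$, and let $u$ belong to $Z$. The tests $1_{\{N>k\}}$, $u$ and $1_{\{N>1\}}+u1_{\{N=1\}}$ give the lower bounds
$$AQ_k,\qquad\tfrac12g(Z),\qquad\tfrac12A(Q_0+Q_1)+\tfrac12Pg(Z).$$
If some $Q_k\ge\frac12$, combine the first two with weights $\frac89,\frac19$.

So let all $Q_k<\frac12$. Changing signs if necessary, let $Q_0\ge Q_2=:t^2$. Then $Q_0>\frac14$. The inequality $Q_1^2\ge4Q_0Q_2$ gives $Q_1\ge2Q_2$, and hence $Q_1>\frac13$. It also gives $\sqrt{Q_0}+t\le1$, and hence $t\le\frac12$ and $Q_1\ge2t(1-t)$.

We claim that $P\ge\min\{Q_0,Q_1\}$. With $r_i:=p_i/q_i$, $r:=\sum r_i$ and $\omega:=q_1q_2q_3$, we have
$$P-\mathbb P(N-B_i=0)=\omega(r-1-r_i),\qquad P-\mathbb P(N-B_i=1)=\omega r_i(1+r_i-r).$$
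If $r\le1$, this gives $P\ge Q_1$. If $r>1$, it gives
$$(r-1)(P-Q_0)+(P-Q_1)=\frac\omega A\sum_i a_i(r-1-r_i)^2\ge0.$$
The claim follows in both cases.

Thus the third lower bound is at least $\frac12(1-t^2)A+\frac18g(Z)$. This suffices if $t\le\frac13$. For $t\in[\frac13,\frac12]$, give it weight $\frac49$ and give $AQ_1$ weight $\frac59$. The coefficient of $A$ is then at least $\frac29(1+5t-6t^2)\ge\frac49$. ∎

We need two published facts about random signs. Szarek (1976) proved $R(c)\ge\|c\|/\sqrt2$, and hence $D(c)\ge\|c\|$. Haagerup (1981) proved $R(c)\ge\sum_{c_i\neq0}c_i^2F(c_i^{-2})$ for unit vectors $c$, where
$$F(s):=\frac2\pi\int_0^\infty\big(1-|\cos(t/\sqrt s)|^s\big)\,t^{-2}\,dt$$
is increasing and $F(4)=\frac34$. Hence
$$D(c)\ge\sqrt{9/8}\,\|c\|\qquad\text{if }\max_ic_i^2\le\tfrac12\|c\|^2.\tag5$$

**Lemma 2.5.** *For $x\ge0$ and nonnegative vectors $c,z$ of the same length, we have*
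$$D(x,c)\ge x+\tfrac12D(c),\qquad D(x,c)\ge\tfrac34\big(x+D(c)\big),\tag6$$
$$\langle c,z\rangle\le D(c)\,\max\big\{\max_iz_i,\ \sqrt{8/9}\,\|z\|\big\}.\tag7$$

*Proof.* Let $U,V$ be independent copies of $\sum c_i\varepsilon_i$, and let $\varepsilon_0$ be a further sign. Then
$$D(x,c)=\tfrac12D(c)+\tfrac12\mathbb E|2x\varepsilon_0+U+V|.$$
Jensen's inequality and Lemma 2.2(d) give (6).

For (7), let the outer maximum equal $1$. If (5) applies, use the Cauchy–Schwarz inequality. Otherwise, say, $c_1\ge\tau:=\|(c_2,c_3,\dots)\|$. Since $z_1\le1$ and $z_1+\|(z_2,z_3,\dots)\|\le\sqrt2\,\|z\|\le\frac32$, we get
$$\langle c,z\rangle\le(c_1-\tau)+\tfrac32\tau=c_1+\tfrac12\tau\le D(c),$$
by (6) and Szarek's inequality. ∎

The numbers $y_i$ in our last lemma are the Chow parameters of a threshold function, see O'Donnell (2014, Chapter 5).

**Lemma 2.6.** *Let $n\ge5$ and $a_1\ge\dots\ge a_n>0$, and suppose that $T:=\sum a_i\varepsilon_i$ never vanishes. Put*
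$$y_i:=\mathbb E\,\varepsilon_i\operatorname{sgn}T,\qquad w:=\sum_{i\ge2}y_i^2,\qquad\Delta:=1-y_1-w,\qquad\Pi:=\prod_{i\ge2}\cos2\pi y_i.$$
*Then $y_1\ge\dots\ge y_n\ge0$, $\langle a,y\rangle=R(a)$, and $\langle c,y\rangle\le R(c)$ for every $c\in[0,\infty[^n$. Moreover,*
$$y_1+y_2\le1,\qquad y_1+y_2+y_3+y_4\le\tfrac32,\tag8$$
$$\Delta\ge\frac{1-\Pi}{2\pi^2},\qquad\Delta\ge\frac1{16}-\frac\Pi{4\pi}.\tag9$$

*Proof.* The ordering follows by flipping one sign, or by swapping two. The statements on scalar products are immediate. They give (8), since $R(1,1)=1$ and $R(1,1,1,1)=\frac32$.

The variable $\varphi:=\mathbb E(\operatorname{sgn}T\mid\varepsilon_2,\dots,\varepsilon_n)$ takes values in $\{-1,0,1\}$, and $\mathbb E\varphi^2=1-y_1$. Its orthogonal projection onto the span of $\varepsilon_2,\dots,\varepsilon_n$ is $L:=\sum_{i\ge2}y_i\varepsilon_i$. Hence $\Delta=\mathbb E(\varphi-L)^2$. Since $\varphi$ is integer-valued, $\mathbb E\cos2\pi(\varphi-L)=\Pi$. Now use
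$$t^2\ge\frac{1-\cos2\pi t}{2\pi^2},\qquad t^2+\frac{\cos2\pi t}{4\pi}\ge\frac1{16}\qquad\text{for }t\in\mathbb R.$$
The second inequality holds because its left side decreases on $[0,\frac14]$ and increases thereafter. ∎

## 3. Proofs of the main results

**Proof of Theorem 1.2.** Let $n\ge2$. In Lemma 2.3, let $Q_k$ be maximal, and put $d_j:=Q_j/\binom{n-1}j$ and $d_{-1}:=d_n:=0$. By log-concavity, every $\lambda\in\,]0,\infty[$ in the interval $[d_{k+1}/d_k,\ d_k/d_{k-1}]$ satisfies $d_j\le d_k\lambda^{j-k}$ for all $j$.

By the maximality of $Q_k$, we can choose such a $\lambda$ in $[\frac k{n-k},\frac{k+1}{n-k-1}]$. Then $p:=\lambda/(1+\lambda)$ lies in $[\frac kn,\frac{k+1}n]$. From $1=\sum Q_j\le d_k\lambda^{-k}(1+\lambda)^{n-1}$ we get
$$Q_k\ge b(n-1,p;k).$$

The rest concerns binomial laws only, as in Mattner (2003). The right side is log-concave in $p$. At $p=\frac kn$ and $p=\frac{k+1}n$ it equals $\beta_k$ and $\beta_{k+1}$, where $\beta_j:=b(n,\frac jn;j)$. The ratio
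$$\frac{\beta_{j+1}}{\beta_j}=\frac{(1+1/j)^j}{(1+1/(n-j-1))^{n-j-1}}$$
is at most $1$ exactly when $2j\le n-1$; here a power with exponent $0$ is read as $1$. So $\beta_j$ is least at $m:=\lfloor n/2\rfloor$, where it equals $c_n/n$. This proves (2).

For equality, take $X_i=a_1(B_i-p)/(2pq)$ with independent Bernoulli variables $B_i$ of mean $p=m/n$. Then $S_n$ is a positive multiple of $N-m$. So the test $1_{\{N>m\}}$ gives equality in (4), and $\mathbb E|S_n|=na_1\beta_m$. ∎

**Proof of Theorem 1.3.** If one $a_i$ is at least the sum of the others, then $a_i\le f(a)\le R(a)=a_i$. Otherwise put
$$s:=\tfrac12\sum a_i,\qquad x_i:=s-a_i>0,\qquad H:=\Big(\sum x_i^{-1}\Big)^{-1},\qquad\pi_i:=H/x_i.$$
The asserted value equals $s-H$.

By Jensen's inequality, we may replace $X_i$ by $\mathbb E(X_i\mid B_i)$. With $t_i:=2p_i-1$, we then have
$$\mathbb E|S_3|=\mathbb E\Big|\sum_ia_i\varepsilon_i\prod_{j\ne i}(1+t_j\varepsilon_j)\Big|.$$
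Below, $\{i,j,k\}=\{1,2,3\}$. Let $M$ be the matrix with zero diagonal and $M_{jk}=a_i$. Put $b:=Mt$ and $\kappa(t):=\frac12\langle t,Mt\rangle$. Separating odd and even parts in $\varepsilon$ gives
$$4\,\mathbb E|S_3|=\max\Big\{|2s+\kappa(t)|,\Big|\sum_i b_i\Big|\Big\}+\sum_i\max\big\{|2x_i-\kappa(t)|,\ |b_j+b_k-b_i|\big\}.\tag{10}$$

For $\tau^*_i:=1-2\pi_i$, one computes $\kappa(\tau^*)=2H$ and $(M\tau^*)_i=a_i-2H=:\beta_i>0$. So $t=\tau^*$ gives $\mathbb E|S_3|=s-H$.

Suppose that some $t$ gives less, and put $v:=\kappa(t)-2H$. Bound the first maximum in (10) from below by $2s+\kappa(t)$. In the sum, use the first entry $2x_i-\kappa(t)$ for three, one, or two indices, and the second entry for the others. This gives, respectively,
$$v>0,\qquad|b_i|<\beta_i,\qquad|b_2+b_3-b_1|<\beta_2+\beta_3-\beta_1+v.\tag{11}$$

The matrix $M$ has trace $0$ and positive determinant, so it has exactly one positive eigenvalue. Hence $\langle\tau,b\rangle^2\ge4\kappa(\tau)\kappa(t)$ whenever $\kappa(\tau)>0$. For a contradiction, it therefore suffices to find $\tau$ with
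$$0<\kappa(\tau)<\kappa(t),\qquad|\langle\tau,b\rangle|\le\langle\tau,M\tau\rangle=2\kappa(\tau).$$

If all $\pi_i\le\frac12$, then $\tau=\tau^*$ works by (11). Otherwise, say, $\pi_1>\frac12$, so that $a_1$ is the largest $a_i$. Put
$$\theta:=\min\Big\{\frac{2\pi_1-1}{a_1},\frac v{2a_2a_3}\Big\},\qquad\tau:=\tau^*+\theta(a_1,-a_2,-a_3),\qquad v':=2\theta a_2a_3.$$
Then $M\tau=(\beta_1-v',\beta_2,\beta_3)$ and $-1<\tau_1^*\le\tau_1\le0$. Hence
$$\kappa(\tau)=2H-\tfrac12v'(\tau_1+\tau_1^*)\in[2H,\kappa(t)[.$$
In the expansion
$$\langle\tau,b\rangle=-\tau_1(b_2+b_3-b_1)+(\tau_1+\tau_2)b_2+(\tau_1+\tau_3)b_3,$$
all three coefficients are nonnegative. Also $v'=v$ unless $\tau_1=0$. So (11) gives $|\langle\tau,b\rangle|\le\langle\tau,M\tau\rangle$. ∎

**Proof of Theorem 1.4.** Lemmas 2.1 and 2.2(a) give
$$f(b,c)\ge\tfrac12D(b)+\tfrac12D(c)\tag{12}$$
for all nonnegative vectors $b,c$. Taking $c=b$ proves the first claim, since $f\le R$. For (3), take $b=(a_1,a_3,\dots)$ and $c=(a_2,a_4,\dots)$. The monotonicity of $R$ gives $D(b)\ge R(a)$ and $D(c)\ge R(a_2,\dots,a_n)$. ∎

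**Proof of Corollary 1.1.** Counting perfect matchings in bipartite graphs is #P-hard (Valiant 1979). Take such a graph with vertices $1,\dots,2v$ and $m$ edges. Let $K:=2m+2$, and put $b_e:=K^i+K^j$ for each edge $e=\{i,j\}$. With independent signs, let
$$T:=\sum_eb_e(\varepsilon_e+\varepsilon_e'),\qquad c:=\sum_iK^i-\sum_eb_e.$$
Comparing digits in base $K$ shows that $\mathbb P(T=2c)$ is $2^v4^{-m}$ times the number of perfect matchings. By Theorem 1.4,
$$\psi(k):=f(b,b,|k|,|k|)=\tfrac12\mathbb E|T|+\tfrac12\mathbb E|T-2k|\qquad\text{for }k\in\mathbb Z.$$
As $T$ takes even integer values, $\psi(c+1)-2\psi(c)+\psi(c-1)=2\,\mathbb P(T=2c)$. ∎

**Proof of Theorem 1.1.** The upper bound is trivial. Theorem 1.2 gives $f(1,1,1)=\frac43$, while $R(1,1,1)=\frac32$.

For the lower bound, continuity and homogeneity let us assume that $a$ is as in Lemma 2.6, with $a_1=1$. We keep the notation of that lemma. We write $f$ and $R$ for $f(a)$ and $R(a)$, and put
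$$\nu:=\|(y_4,\dots,y_n)\|,\qquad\alpha:=1-y_1.$$
We prove $R\le\frac98f$ in five steps. Step 1 covers the neighbourhood of the extremal case.

**Step 1.** *If $\nu\le\frac9{32}$ and $y_1+2\nu\le\frac98$, then $R\le\frac98f$.*

*Proof.* Let $\sigma:=\|(a_4,\dots,a_n)\|$. Then $R\le a_1y_1+a_2y_2+a_3y_3+\sigma\nu$. On the other hand,
$$f\ge\max\Big\{a_1,\ \ \frac{a_1+a_2}2+\frac{a_3+\sigma}4,\ \ \frac49(a_1+a_2+a_3)+\frac\sigma{18}\Big\}.$$
The second entry comes from (12) with $b=(a_1,a_3)$, together with (6). The third comes from Lemmas 2.4 and 2.1. Both use Szarek's inequality.

We compare these two expressions as functions of $a_1\ge a_2\ge a_3>0$ and $\sigma\ge0$, keeping $y$ fixed. Subtracting $d:=a_2-a_3$ from both $a_1$ and $a_2$ lowers the upper bound by at most $d$, in view of (8). It lowers each entry of the maximum by at least $\frac89d$. By homogeneity, it therefore suffices to prove, for $x\ge1$ and $\sigma\ge0$,
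$$xy_1+y_2+y_3+\sigma\nu\ \le\ \frac98\max\Big\{x,\ \ \frac x2+\frac34+\frac\sigma4,\ \ \frac49(x+2)+\frac\sigma{18}\Big\}.\tag{13}$$

The left side is affine. As in Lemma 2.2 of Mattner & Rösler, it is enough to examine the corners of the regions on which the right side is affine, and here also their unbounded directions. The extreme directions are $(1,0)$, $(1,2)$ and $(0,1)$. They are covered by $y_1\le1$ and the two assumptions of this step. The corners are
$$(x,\sigma)=(1,0),\quad(\tfrac85,0),\quad(1,\tfrac37),\quad(\tfrac{13}8,\tfrac14).$$
There the right side of (13) equals $\frac32$, $\frac95$, $\frac{171}{112}$ and $\frac{117}{64}$.

By Lemma 2.6, the left side of (13) is at most $\mathbb E|T+Z|=\mathbb E\max\{|T|,|Z|\}$. Here $T:=x\varepsilon_1+\varepsilon_2+\varepsilon_3$, and $Z$ is a linear combination of the other signs with variance $\sigma^2$. We have $(|z|-t)_+\le\frac{27}{256}z^4t^{-3}$ for $t>0$, and $\mathbb EZ^4\le3\sigma^4$. So for $1\le x<2$,
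$$\mathbb E|T+Z|\le1+\tfrac12x+\tfrac13\sigma^4\,\mathbb E|T|^{-3}.$$
Now $\mathbb E|T|^{-3}\le1$ for $x=1$, and $\mathbb E|T|^{-3}\le6$ for $x=\frac{13}8$. At the four corners we get the bounds $\frac32$, $\frac95$, $1.512$ and $\frac{233}{128}$, which suffice.

From now on we assume that Step 1 does not apply. By (8), we then have
$$\nu>\min\Big\{\frac9{32},\ \frac1{16}+\frac{y_2}2\Big\}>\frac{y_2}2.\tag{14}$$
Put
$$\mu^2:=y_5^2+y_7^2+\cdots,\qquad\delta:=\big(\tfrac18y_3^2-\mu^2\big)_+,\qquad w':=w+\delta.$$
The ordering of the $y_i$ gives
$$\tfrac12\nu^2\le y_4^2+y_6^2+\cdots\le y_4^2+\mu^2.\tag{15}$$

**Step 2.** $w'\le\max\{\alpha-\frac1{25},\ \frac34\alpha\}$.

*Proof.* We must show that $\Delta-\delta\ge\frac1{25}$ or $\Delta-\delta\ge\frac13w'$. We use (9), and the bound $0\le\cos2\pi t\le e^{-2\pi^2t^2}$ for $t\in[0,\frac14]$.

*Case A: $y_2\le\frac14$.* Here $\delta\le\min\{\frac1{128},\frac w{16}\}$ and $\Pi\le e^{-2\pi^2w}$. If $w\ge0.09$, then $\Pi\le0.17$, and so
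$$\Delta-\delta\ge\frac1{16}-\frac{0.17}{4\pi}-\frac1{128}>\frac1{25}.$$
If $w\le0.09$, concavity gives $\Delta\ge(1-e^{-2\pi^2w})/(2\pi^2)\ge0.46w$. Hence $\Delta-\delta\ge0.39w\ge\frac13w'$.

*Case B: $y_2>\frac14$ and $\delta=0$.* It suffices to show $\Pi\le\frac14$, since $\frac1{16}-\frac1{16\pi}>\frac1{25}$. Let $k$ be the number of indices $i\ge2$ with $y_i>\frac14$. As $y_2\le\frac12$, this is the number of negative factors in $\Pi$. So we may assume that $k$ is even.

If $k\ge4$, then (8) and the log-concavity of the sine give
$$\Pi\le\prod_{i=2}^5\sin\Big(2\pi y_i-\frac\pi2\Big)\le\sin^4\frac\pi4=\frac14.$$
If $k=2$, then $\Pi\le\cos^2(2\pi y_2)\,e^{-2\pi^2\nu^2}$. By (14), according as $y_2$ lies in $[\frac14,\frac38]$, $[\frac38,\frac7{16}]$ or $[\frac7{16},\frac12]$, this is at most
$$\tfrac12e^{-9\pi^2/128},\qquad\cos^2(\pi/8)\,e^{-\pi^2/8},\qquad\text{or}\qquad e^{-81\pi^2/512}.$$
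Each of these numbers is less than $\frac14$.

*Case C: $y_2>\frac14$ and $\delta>0$.* By (15) and (14),
$$y_4^2\ge\nu^2-2\mu^2>\nu^2-\tfrac14y_2^2>\min\{\tfrac{17}{1024},\tfrac5{256}\}>\tfrac1{64}.$$
Put $u:=y_3$ and $v:=y_4$. Using (15), then $y_2^2-u^2\le y_2-u$ and (8), we get
$$y_1+w'\le y_1+y_2^2+\tfrac54u^2+v^2\le\min\{1,\tfrac32-u-v\}-u+\tfrac94u^2+v^2.$$
The point $(u,v)$ lies in the triangle given by $\frac18\le v\le u$ and $3u+v\le\frac32$. The last expression is convex on each side of the line $u+v=\frac12$. So its maximum is attained at one of the points
$$(\tfrac18,\tfrac18),\quad(\tfrac38,\tfrac18),\quad(\tfrac14,\tfrac14),\quad(\tfrac{11}{24},\tfrac18),\quad(\tfrac38,\tfrac38).$$
Its values there are below $0.926$, $0.958$, $0.954$, $0.947$ and $0.833$. Thus $y_1+w'\le\frac{24}{25}$.

We now split the summands after the first into two blocks. Put
$$\gamma:=D(a_2,a_4,\dots),\qquad\gamma':=D(a_3,a_5,\dots).$$

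**Step 3.** *There is a function $\ell(s,t)=y_1+\lambda s+\lambda't$ with $\lambda\ge\lambda'\ge0$ and $\lambda^2+\lambda'^2=\frac89w'$, such that $R\le\ell(\gamma,\gamma')$ and*
$$\ell(1,0)\le\tfrac{11}{10},\qquad\ell(s,t)\le\tfrac{24}{25}+\tfrac29(s^2+t^2)\quad\text{whenever }s^2+t^2\ge\tfrac{18}{25}.\tag{16}$$

*Proof.* Let $\lambda$ and $\lambda'$ be the outer maxima in (7) for $z=(y_2,y_4,\dots)$ and $z=(y_3,y_5,\dots)$. Then $\lambda\ge\lambda'$ and $R=\langle a,y\rangle\le\ell(\gamma,\gamma')$. By (14), (15) and the definition of $\delta$,
$$\lambda^2=\tfrac89(y_2^2+y_4^2+\cdots),\qquad\lambda'^2=\tfrac89(y_3^2+\mu^2+\delta).$$
So $\lambda^2+\lambda'^2=\frac89w'$.

With $\rho^2:=s^2+t^2$, it follows that $\lambda s+\lambda't$ is at most $w'+\frac29\rho^2$, and also at most $\frac43w'+\frac16\rho^2$. By Step 2,
$$\ell(s,t)\le\max\{\tfrac{24}{25}+\tfrac29\rho^2,\ 1+\tfrac16\rho^2\}.$$
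This gives the second part of (16).

Finally, $\lambda^2\le\frac49(w+y_2^2)\le\frac49(w'+\alpha^2)$. Both entries of the maximum in Step 2 are at most $\frac54\alpha^2+\frac9{20}\alpha+\frac9{400}$, as the two differences have negative discriminants. Hence $\lambda\le\alpha+\frac1{10}$, which is the first part of (16).

We also need lower bounds for $f$ in terms of $\gamma$ and $\gamma'$. By (12), we have $f\ge\frac12\gamma+\frac12D(1,a_3,a_5,\dots)$. Monotonicity and (6) now give
$$\gamma'\le\gamma\le f,\qquad2\gamma+\gamma'\le4f-2,\qquad4\gamma+3\gamma'\le8f-3.\tag{17}$$
Lemmas 2.2(c) and 2.1 give
$$f\ge\theta+\tfrac12(1-\theta^2)(\gamma+\gamma')\qquad\text{for }\theta\in[\tfrac12,1].\tag{18}$$
In particular, $f\ge1$.

**Step 4.** *If $f\le\frac43$, then $R\le\frac98f$.*

*Proof.* First let $\lambda\ge2\lambda'$. Then (17) gives
$$R\le y_1+(\lambda-2\lambda')\gamma+\lambda'(2\gamma+\gamma')\le\ell(f,2f-2).$$
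The function $z\mapsto\ell(z,2z-2)-\frac98z$ is affine. By (16), it is negative at $z=1$ and at $z=\frac43$. Hence it is negative at $z=f$.

Now let $\lambda\le2\lambda'$. Let $h$ be the piecewise linear function on $[1,\frac43]$ given by the first two rows of this table.

| $z$ | $1$ | $20/19$ | $7/6$ | $5/4$ | $4/3$ |
|---|---|---|---|---|---|
| $h(z)$ | $10/9$ | $80/57$ | $16/9$ | $2$ | $46/21$ |
| $(s(z),t(z))$ | $(\frac89,\frac29)$ | $(\frac{46}{57},\frac{34}{57})$ | $(\frac89,\frac89)$ | $(1,1)$ | $(\frac87,\frac{22}{21})$ |
| $\ell(s(z),t(z))\le$ | $1.1192$ | $1.1838$ | $1.3112$ | $1.4045$ | $1.4942$ |
| $\frac98z\ge$ | $1.1250$ | $1.1842$ | $1.3125$ | $1.4062$ | $1.5000$ |

Then $\gamma+\gamma'\le h(f)$. On the first three intervals this is (18) with $\theta=\frac45,\frac58,\frac12$, respectively. On the fourth it follows from the last inequality in (17), since $\gamma'\le\gamma$.

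Define $s(z),t(z)$ by $2s+t=4z-2$ and $s+t=h(z)$. Then
$$R\le y_1+(\lambda-\lambda')(2\gamma+\gamma')+(2\lambda'-\lambda)(\gamma+\gamma')\le\ell(s(f),t(f)).$$
The function $z\mapsto\ell(s(z),t(z))-\frac98z$ is affine between consecutive nodes, and the table shows that it is negative at each node. The fourth row of the table comes from (16). For its first entry we use
$$\ell(\tfrac89,\tfrac29)=\tfrac23\ell(1,0)+\tfrac13\ell(\tfrac23,\tfrac23).$$

**Step 5.** *If $f\ge\frac43$, then $R\le\frac98f$.*

*Proof.* Lemma 2.6 gives $R(a_2,\dots,a_n)\ge R-y_1$. So (3) yields $R\le f+\frac12y_1$, which suffices if $f\ge4y_1$. Hence assume $f<4y_1$.

Put $m:=(8f-3)/7$. We claim that $\gamma^2+\gamma'^2\le2m^2$. This is clear if $\gamma\le m$. Otherwise write $\gamma=m+3t$ with $t>0$. By (17), we have $\gamma'\le m-4t$ and $t\le(3-f)/21\le2m/25$. Therefore
$$\gamma^2+\gamma'^2\le2m^2-2mt+25t^2\le2m^2.$$
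By Step 3 and the Cauchy–Schwarz inequality, we now have $R\le\psi(f)$, where
$$\psi(z):=y_1+\tfrac4{21}(8z-3)\sqrt{w'}.$$
As $\psi$ is affine, it suffices to check $\psi(z)\le\frac98z$ at $z=\frac54$ and at $z=4y_1$.

The estimate in Step 3 with $\rho^2=2$ gives $\psi(\frac54)\le\frac{24}{25}+\frac49<\frac{45}{32}$.

At $z=4y_1$, the required inequality reads
$$\Big(32-\frac3{y_1}\Big)\sqrt{w'}\le\frac{147}8.\tag{19}$$
If $w'>\alpha-\frac1{25}$, then Step 2 gives $\alpha<0.16$ and $w'<0.12$, and (19) follows. Otherwise $w'\le0.96-y_1$. The inequality between the arithmetic and geometric means gives both
$$32-\frac3{y_1}\le\frac{64}3\Big(y_1+\frac34\Big)\qquad\text{and}\qquad\Big(y_1+\frac34\Big)^2(0.96-y_1)\le4\cdot0.57^3.$$
Hence the left side of (19) is at most $\frac{128}3\cdot0.57^{3/2}<18.37<\frac{147}8$.

Steps 1, 4 and 5 cover all cases, and (1) is proved. ∎
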